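# An Error Floor for Unregularized Matrix Factorization under Stale Synchronous Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the convergence guarantee of the Stale Synchronous Parallel (SSP) model cannot be extended to the example that introduced it: unregularized matrix factorization with one private and one shared factor. Suppose each worker takes one full-batch step per clock, and all caches are refreshed every $s+1\ge2$ clocks. Under a heterogeneity condition that is generic for fully observed data, the workers' views fail to converge to the optimum from every initialization. This holds for all small constant step sizes, with an error floor that does not depend on the step size. Under one further condition, the server's model is affected too. For steps decaying as $\sigma/\sqrt c$ in the clock $c$, convergence fails whenever $\sigma>1/\sqrt{2s\lambda}$, where $\lambda$ measures heterogeneity. For rank one this constant is exact: below it, we prove local convergence to nondegenerate minimizers if the schedule starts late enough.

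## 1 Introduction

Ho et al. [1] introduced SSP, in which a worker may read parameters that are up to $s$ clocks old but always sees its own updates ("read-my-writes"). They proved a regret bound for convex Lipschitz losses with steps $\sigma/\sqrt t$. Their running example, matrix factorization, is neither convex nor Lipschitz. Later theory has moved toward this example in two directions: (1) guarantees for stale gradients on nonconvex objectives with Lipschitz gradients [2, 3, 4], and (2) analyses of the bias caused by local steps on heterogeneous data [5, 6, 7]. In both, the damage from staleness disappears as the step size goes to zero.

We show that matrix factorization behaves differently. Its factors can be rescaled without changing their product, and read-my-writes drives them steadily along this symmetry. The private factor grows, which raises the effective step size of the shared factor. The growth continues until the error is of constant order, however small the nominal step size was.

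Our analysis gives three results. In the full-batch setting of the abstract, they read as follows.

1. **An error floor.** For small constant steps, and for steps $\sigma c^{-a}$ with $0<a<1/2$, every run with bounded error has a positive time-averaged error. The floor depends on the error bound, but not on the step size or the initialization. This holds for every rank and observation pattern with $\lambda>0$.
2. **A floor at the server.** Under an explicit asymmetry condition on the workers' data, the same holds for the model containing all committed updates.
3. **A critical constant.** The schedule $\sigma/\sqrt c$ fails for $2s\lambda\sigma^2>1$. For rank one, it converges locally to a nondegenerate minimizer for $2s\lambda\sigma^2<1$, after a large enough offset.

Our main theorem also covers irregular read patterns and, for rank one, subsampled gradients. All of these bounds concern the algorithm of [1], rather than every algorithm that could run under SSP.

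## 2 Matrix Factorization under SSP

Let $D\in\mathbb R^{N\times M}$ be observed on a set $\Omega$. The goal is to minimize

$$f(LR)=\tfrac12\|\mathbf 1_\Omega\circ(LR-D)\|^2,\qquad L\in\mathbb R^{N\times K},\ R\in\mathbb R^{K\times M},$$

where $\circ$ is the entrywise product and $\|\cdot\|$ is the Frobenius norm. As in [1, §2.1], the rows of $D$ and $L$ are divided among $P$ workers, and $R$ is shared. A subscript $p$ on a matrix with $N$ rows selects the rows of worker $p$.

Each worker makes one update per clock, as in the formal model of [1, §4]. At clock $c\ge0$, worker $p$ reads a view $\tilde R_{p,c}$ and computes

$$E_{p,c}=W_{p,c}\circ(L_{p,c}\tilde R_{p,c}-D_p),\qquad L_{p,c+1}=L_{p,c}-\eta_cE_{p,c}\tilde R_{p,c}^\top,\qquad u_{p,c}=-\eta_cL_{p,c}^\top E_{p,c}.$$

The minibatch weights $W_c$ are uniformly bounded and supported on $\Omega$. *Full batch* means $W_c=\mathbf 1_\Omega$. The server's value and the views are

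$$R_{c+1}=R_c+\sum_pu_{p,c},\qquad \tilde R_{p,c}=R_c-\sum_{(q,t)\in\mathcal A_{p,c}}u_{q,t}.$$

Here $\mathcal A_{p,c}$ is any set of updates made by workers $q\ne p$ at clocks $t\in[c-s,c-1]$. These are legal SSP reads.

We use steps $\eta_c=\sigma(c+c_0)^{-a}$ with $0\le a\le\frac12$ and $c_0\ge1$. Put $\eta_\infty=\lim_c\eta_c$. Let $\kappa=1/(2\sigma^2)$ if $a=\frac12$, and $\kappa=0$ otherwise.

Fix a critical point $X^*$ of $f$ on the manifold of rank-$K$ matrices, such as a minimizer of rank $K$. With $X_c=L_cR_c$, the *server error* and the *error* are

$$e_c^\circ=\|X_c-X^*\|,\qquad e_c=\max\Big(e_c^\circ,\ \max_p\|L_c\tilde R_{p,c}-X^*\|\Big).$$

We average a sequence by

$$\operatorname{avg}(x)=\liminf_{T\to\infty}\frac{\sum_{c<T}\eta_c^2x_c}{\sum_{c<T}\eta_c^2}.$$

For constant steps this is the usual lower time average.

## 3 The Drift Rate of a Cache Protocol

Let $U\in\mathbb R^{N\times K}$ be an orthonormal basis for the column space of $X^*$. Define

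$$g_{p,c}=U_p^\top\big(W_{p,c}\circ(X^*-D)_p\big),\qquad G_c=\sum_pg_{p,c},\qquad m_{p,c}=\sum_{(q,t)\in\mathcal A_{p,c}}g_{q,t}.$$

Thus $g_{p,c}$ is worker $p$'s gradient at $X^*$, with the scale of $L$ removed. Set

$$H_c=-\sum_p\big(g_{p,c}m_{p,c}^\top+m_{p,c}g_{p,c}^\top\big)-G_cG_c^\top,\qquad h_c=\lambda_{\min}(H_c).$$

The *drift rate* is $h=\liminf_T\frac1T\sum_{c<T}h_c$.

In full batch, $g_{p,c}=g_p$ does not depend on $c$, and criticality gives $\sum_pg_p=0$. The individual terms need not vanish. We measure this *heterogeneity* by

$$\lambda=\lambda_{\min}\Big(\sum_pg_pg_p^\top\Big).$$

- **Cache reads.** Worker $p$ misses exactly the other workers' updates from the last $\tau_{p,c}\le s$ clocks. In full batch $m_{p,c}=-\tau_{p,c}g_p$, so $H_c=2\sum_p\tau_{p,c}g_pg_p^\top\succeq0$.
- **Lockstep reads.** These are cache reads with $\tau_{p,c}=c\bmod(s+1)$. The SSPtable protocol of [1, §3] produces them when the workers advance together. In full batch, $h=s\lambda$.

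Informally, a worker near the optimum sees its own recent updates but misses the updates that cancel them. Its view therefore fits its own rows better than the server's value does, and it enlarges its part of $L$ to exploit this. We will see that $\log\|L\|^2$ then grows by at least about $h\eta_c^2$ per clock. Meanwhile $\log\eta_c$ falls by about $\kappa\eta_c^2$. The effective step $\eta_c\|L_c\|^2$ therefore rises when $h>\kappa$.

## 4 Theoretical Analysis

Our main tool is the imbalance $B_c=L_c^\top L_c-R_cR_c^\top$, which gradient flow conserves [8, 9]. Write $\Delta x_c=x_{c+1}-x_c$.

**Lemma 1:** At every clock,

$$\Delta B=\sum_p\Big[u_p(\tilde R_p-R)^\top+(\tilde R_p-R)u_p^\top\Big]+\Delta L^\top\Delta L-\Delta R\,\Delta R^\top.$$

**Proof:** The updates give $L^\top\Delta L=\sum_pu_p\tilde R_p^\top$ and $\Delta R\,R^\top=\sum_pu_pR^\top$. Expand both terms of $B_{c+1}$ and subtract. $\square$

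**Theorem 1 (Error floor):** Suppose that $K=1$, or that $H_c\succeq0$ for all $c$. For every $b>0$ there is a constant $C$ with the following property. Every run with $h>\kappa$, $\eta_\infty<1/C$ and $\limsup_ce_c<b$ satisfies

$$\operatorname{avg}(e)\ \ge\ \frac{h-\kappa}{C}-\sqrt{\eta_\infty}.$$

The constant depends only on $b$, the partitioned data, $X^*$, $s$ and the bound on the weights.

No assumption is made on the initialization or on the size of the factors.

**SSPtable Corollary:** Assume full batch, lockstep reads, $s\ge1$ and $\lambda>0$. There is $\varepsilon>0$ such that, from every initialization:

1. $\limsup e_c\ge\varepsilon$ for every constant step size at most $\varepsilon$.
2. $\limsup e_c\ge\varepsilon$ for all $0<a<\frac12$ and all $\sigma,c_0$.
3. $\limsup e_c>0$ for $a=\frac12$, all $\sigma>1/\sqrt{2s\lambda}$ and all $c_0$.

**Proof:** Either $\limsup e_c\ge1$, or Theorem 1 applies with $b=1$ and $h=s\lambda$. $\square$

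Both staleness and read-my-writes are needed. If $s=0$, or if workers read an old server value without adding their own updates, then every factorization of $X^*$ is a fixed point of the full-batch iteration.

The errors in the views might still cancel at the server. To rule this out, let $\Pi^*$ project onto the orthogonal complement of the row space of $X^*$. For $K\times K$ matrices $S$, define

$$Q(S)=S\sum_pU_p^\top\big((\mathbf 1_\Omega)_p\circ(U_pSg_p)\big)\,\Pi^*.$$

**Theorem 2 (Floor at the server):** Assume full batch, lockstep reads and $s\ge1$. Suppose $Q(S)\ne0$ for every nonzero $S\succeq0$. Then, with a larger $C$, the runs of Theorem 1 satisfy

$$\sqrt{\operatorname{avg}(e^\circ)}\ \ge\ \frac{s\lambda-\kappa}{C}-\sqrt{\eta_\infty}.$$

For the converse, let $K=1$ and write $X^*=UY^*$. Call $X^*$ a *nondegenerate minimizer* if $\Phi(w,Y)=f((U+w)Y)$, with $w\perp U$, has a positive definite Hessian at $(0,Y^*)$.

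**Theorem 3 (The threshold is exact for rank one):** Let $K=1$ and let $X^*=L^*R^*$ be a nondegenerate minimizer. Assume full batch, and fix cache reads with $\frac1T\sum_{c<T}h_c\to h>0$. Let $a=\frac12$ and $h<\kappa$. If $(L_0,R_0)$ is close enough to $(L^*,R^*)$ and $c_0$ is large enough, then

$$e_c\to0\qquad\text{and}\qquad\|L_c\|^2=c^{\,h\sigma^2+o(1)}.$$

Moreover, $e_c\ge c^{\,h\sigma^2-1/2-o(1)}$ along the clocks with $h_c>0$.

Thus the private factor is unbounded even in these convergent runs, and convergence becomes arbitrarily slow near the threshold. The three proofs are in the appendix.

## 5 Worked Instances

**Almost every matrix.** Let $D$ be fully observed with $\min(N,M)\ge2K$, and let $X^*$ be its best rank-$K$ approximation. Suppose worker 1 holds between $K$ and $N-K$ rows. Then $\lambda>0$ for almost every $D$.

To see this, let $U'$ contain the next $K$ left singular vectors, whose singular values are almost always positive. If $\det(U_1^\top U_1')\ne0$, then $g_1$ has rank $K$. This determinant is a polynomial in the orthonormal frame $(U,U')$. It is nonzero when the $k$-th columns are $(\mathbf e_{i_k}\pm\mathbf e_{j_k})/\sqrt2$, with distinct rows $i_k$ held by worker 1 and $j_k$ held elsewhere. Column sign changes reach every component of the frame manifold, so the determinant vanishes only on a null set. For Gaussian $D$, the frame is uniform up to signs.

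**The server condition.** For fully observed data and $P=2$,

$$Q(S)=S\,(U_1^\top U_1-U_2^\top U_2)\,S\,g_1.$$

Theorem 2 therefore applies whenever $\lambda>0$ and the matrix in parentheses is definite. For $K=1$, definiteness only requires $\|U_1\|\ne\|U_2\|$.

**A $2\times2$ instance.** Give each of two workers one row of

$$D=\begin{pmatrix}6&4\\8&-3\end{pmatrix},\qquad K=1.$$

The singular values are 10 and 5, so the minimizer is unique and nondegenerate. Here $U=(3/5,4/5)^\top$, $g_2=-g_1=(0,12/5)$ and $\lambda=288/25$. In full batch with lockstep reads and $s\ge1$, small constant steps leave a floor at the server in every run with bounded error. The critical constant for $\sigma/\sqrt{c+c_0}$ is $\sigma=5/(24\sqrt s)$.

**Subsampling.** Let $K=1$ and use lockstep reads. At each clock, keep each observed entry independently with probability $\pi$ and give it weight $1/\pi$. Then $h_c$ is a bounded, $s$-dependent sequence with mean $2\tau_{p,c}\lambda-\nu$, where

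$$\nu=(\pi^{-1}-1)\sum_{(i,j)\in\Omega}(U)_i^2\,(X^*-D)_{ij}^2.$$

Hence $h=s\lambda-\nu$ almost surely. Theorem 1 gives a floor for stochastic gradients with small constant steps as soon as $s\lambda>\nu$.

## 6 Related Work and Discussion

Guarantees for SSP and related models assume either convexity [1, 10] or Lipschitz gradients [2, 3, 4]. The analysis of local updates with private and shared variables in [11] also assumes Lipschitz gradients. Our results are consistent with these. They show that small steps do not keep the iterates in a region where a fixed smoothness constant applies.

The closest work in distributed learning concerns client drift [5, 6, 7]. Local steps on heterogeneous data are known to displace the fixed point, by an amount that vanishes with the step size when the number of local steps is fixed. The underlying second-order interaction between successive gradients appears in the analysis of Reptile [12]. Gu et al. [13] study the slow motion of Local SGD along a manifold of minimizers when workers share a data distribution. To our knowledge, neither a floor independent of the step size nor a critical constant for $\sigma/\sqrt c$ was known for this algorithm.

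The conservation of $B$ is due to [8, 9], and Du et al. [9] use decaying steps to keep it approximately valid in discrete time. Finite steps and noise are known to break it [14, 15], and large steps can restore balance [16]. Lemma 1 is the stale version of those calculations. Our contribution is to turn its extra term into a lower bound valid from every initialization, with a matching converse for rank one.

Several restrictions remain. The bounds are asymptotic and the drift is of order $\eta^2$ per clock, so they do not rule out early stopping or contradict the experiments of [1]. We do not treat a ridge penalty, which removes the scaling symmetry, or several sequential updates within one clock. The exact threshold for $K>1$ and the boundary case $h=\kappa$ remain open.

# Appendix

## A Proof of Theorem 1

Constants have the dependence stated in the theorem and may change between lines. "Eventually" means after a clock that may depend on the run. Write

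$$\eta=\eta_c,\qquad \bar e_c=\max_{c-s\le t\le c}e_t,\qquad \omega_c=\bar e_c+\sqrt{\eta_c}.$$

Eventually $e_c<b$, $\eta$ is below a small constant, and steps within $2s+2$ clocks of each other differ by a factor $1+O(\sqrt\eta)$. The residuals $E_{p,c}$ are then bounded, so $\|u_{p,c}\|\le C\eta\|L_c\|$. The matrices $H_c$ are always bounded.

Let $\zeta$ be the $K$-th singular value of $X^*$. When $e_c^\circ\le\zeta/2$, the matrix $X_c$ has rank $K$, and

$$R_cX_c^+L_c=I,\qquad L_c=UU^\top L_c+O(e_c^\circ\|L_c\|),\tag{1}$$

where $X^+$ is the pseudoinverse. The first identity follows from $XX^+X=X$. The second holds because the $K$-dimensional column spaces of $X_c$ and $X^*$ are at angle $O(e_c^\circ)$.

We first show that $L$ moves slowly, even if $R$ is very large.

**Lemma 2:** Eventually $\|\Delta L_c\|\le C\sqrt\eta\,(1+\|L_c\|)$. Moreover, there is a constant $\varepsilon_0\in(0,\zeta/2]$ such that, eventually, $\bar e_c\le\varepsilon_0$ implies $\|L_t-L_c\|\le C\omega_c\|L_c\|$ for $c-s\le t\le c$.

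**Proof:** Put $d_c=\|\Delta L_c\|$, $n_c=1+\|L_c\|$ and $k_c=\sum_{j=1}^s4^{-j}d_{c-j}$. The update of $L$ gives

$$d_c^2=-\eta\sum_p\langle\Delta L_{p,c}\tilde R_{p,c},E_{p,c}\rangle.$$

Also,

$$\Delta L_c\tilde R_{p,c}=X_{c+1}-L_c\tilde R_{p,c}+L_{c+1}(\tilde R_{p,c}-R_{c+1}).$$

The first two terms are bounded. Hence $d_c^2\le C\eta+C\eta^2(n_c+d_c)(n_c+k_c)$, and so

$$d_c\le C\sqrt\eta\,(n_c+k_c)\le(n_c+k_c)/8.$$

Now $k_{c+1}\le(k_c+d_c)/4$ and $n_{c+1}\ge n_c-d_c$. If $k_c>n_c$, then $k_{c+1}\le k_c/2$. If $k_c\le n_c$, then $k_{c+1}\le n_{c+1}$. Since $n_c\ge1$, eventually $k_c\le n_c$. This proves the first claim, and also the second when $\|L_c\|\ge1$.

If $\|L_c\|<1$, then $\|L_t\|\le2$ throughout the window. For $c-s\le t<c$,

$$\Delta L_tR_t=\Delta X_t-L_{t+1}\Delta R_t=O(\bar e_c+\eta).$$

Multiply on the right by $X_t^+L_t$ and use (1). This gives $d_t\le C\omega_c\|L_t\|$, which proves the second claim for small $\varepsilon_0$. $\square$

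Next, let $\beta_c=\lambda_{\max}(B_c)$, and define

$$\varphi(\beta)=\frac{\beta+\sqrt{\beta^2+4\zeta^2}}2,\qquad\psi(\beta)=\int_1^\beta\frac{dx}{\varphi(x)}.$$

The number $\varphi(\beta)$ is the positive root of $x(x-\beta)=\zeta^2$. Changing the right side by some factor changes this root by at most that factor. The function $\varphi$ is increasing, convex and 1-Lipschitz. Therefore

$$\psi(\beta+x\varphi(\beta))=\psi(\beta)+x+O(x^2)\qquad(|x|\le\tfrac12).\tag{2}$$

**Lemma 3:** Eventually:

- (a) $\psi(\beta_{c+1})-\psi(\beta_c)\ge\eta^2(h_c-C\omega_c)$.
- (b) If $\eta\beta_c\ge1$, then $h_c\le C\omega_c$.

**Proof:** Let $y$ be the top eigenvalue of $L_c^\top L_c$, with unit eigenvector $v$. Then $y(y-\beta_c)\le y\|R_c^\top v\|^2\le\|X_c\|^2$, so

$$\|L_c\|^2\le C\varphi(\beta_c).\tag{3}$$

*Large error.* Let $\ell_c=\max_{c-s\le t\le c}\|L_t\|^2$. Lemma 1 gives $\beta_{c+1}\ge\beta_c-C\eta^2\ell_c$. Lemma 2 and (3) give $\ell_c\le C(1+\varphi(\beta_c))$. Since

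$$\varphi'=\frac{\varphi}{\sqrt{\beta^2+4\zeta^2}}\le\frac{C\varphi}{1+\varphi},$$

convexity yields $\varphi(\beta_{c+1})\ge(1-C\eta^2)\varphi(\beta_c)$. Applying (3) across the window improves the bound to $\ell_c\le C\varphi(\beta_c)$. By (2), $\psi$ falls by at most $C\eta^2$ per clock. As $h_c$ is bounded, both claims hold for $\bar e_c>\varepsilon_0$ once $C$ is large.

*Small error.* Suppose $\bar e_c\le\varepsilon_0$, and put $A=U^\top L_c$. By (1) and Lemma 2,

$$u_{q,t}=-\eta\big(A^\top g_{q,t}+O(\omega_c\|L_c\|)\big)\qquad(c-s\le t\le c).\tag{4}$$

Substituting into Lemma 1,

$$\Delta B_c=\eta^2\big(A^\top H_cA+O(\omega_c\|L_c\|^2)\big)+\Delta L_c^\top\Delta L_c.\tag{5}$$

Now let $v$ be a top unit eigenvector of $B_c$, so that $\|L_cv\|^2-\|R_c^\top v\|^2=\beta_c$. From $v^\top R_cX_c^+L_cv=1$ we get $\|L_cv\|\,\|R_c^\top v\|\ge\zeta-\bar e_c$. With (1) and (3), this gives

$$\|Av\|^2\ge(1-C\omega_c)\varphi(\beta_c).$$

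If $K=1$, then $\|L_c\|\|R_c\|=\|X_c\|$, so in fact $\|Av\|^2=(1+O(\omega_c))\varphi(\beta_c)$. Otherwise $h_c\ge0$ by assumption. In both cases (5) yields

$$\beta_{c+1}\ge v^\top B_{c+1}v\ge\beta_c+\eta^2\varphi(\beta_c)(h_c-C\omega_c),$$

and (a) follows from (2).

For (b), the definition of $e_c$ gives $A(\tilde R_{p,c}-R_c)=O(\bar e_c)$. By (4), the same matrix equals $\eta\big(AA^\top m_{p,c}+O(\omega_c\|L_c\|^2)\big)$. Also,

$$-2\sum_p\langle g_{p,c},AA^\top m_{p,c}\rangle=\operatorname{tr}\big(A^\top(H_c+G_cG_c^\top)A\big)\ge h_c\|A\|^2.$$

Together with (1), these give $\eta\|L_c\|^2(h_c-C\omega_c)\le C\bar e_c$. Since $\|L_c\|^2\ge\beta_c$, claim (b) follows. $\square$

**Back to Theorem 1:** With $C$ from Lemma 3, define

$$J_c=\psi(\beta_c)+\log\eta_c,\qquad x_c=\eta_c^2(h_c-C\omega_c)+\log(\eta_{c+1}/\eta_c).$$

Eventually $J_{c+1}\ge J_c+x_c$ and $x_c\le1$. Since $\psi(\beta)\le\log\beta$ for $\beta\ge1$, the condition $J_c\ge0$ forces $\eta_c\beta_c\ge1$, and then $x_c\le0$ by (b). Consequently,

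$$\min(J_{c+1},1)\ge\min(J_c,1)+x_c,$$

so the partial sums of $x_c$ are bounded above.

Divide these sums by $\sum_{c<T}\eta_c^2$, which diverges. We have $\log(\eta_{c+1}/\eta_c)=-(\kappa+o(1))\eta_c^2$. The weights $\eta_c^2$ are nonincreasing, so summation by parts gives $\operatorname{avg}(h_c)\ge h$. For the same reason, $\sum_{c<T}\eta_c^2\bar e_c\le(s+1)\sum_{c<T}\eta_c^2e_c$. Therefore

$$C(s+1)\operatorname{avg}(e)\ge h-\kappa-C\sqrt{\eta_\infty}.\qquad\square$$

## B Proof of Theorem 2

Let $c$ be a large multiple of $s+1$. Put $\delta=\max_{c\le t\le c+s+1}e_t^\circ$ and $\rho=\eta\|L_c\|^2$. We claim that

$$e_t\le C(\sqrt\delta+\eta)\qquad(c\le t\le c+s).\tag{6}$$

By Lemma 2, $e_t\le\delta+C(\eta+\rho)$. Also $e_t<b$. It therefore suffices to show $\rho\le C\sqrt\delta$ when $\delta$ is below a small constant and $\|L_c\|\ge1$.

Put $\omega=\delta+\sqrt\eta$, $A=U^\top L_c$ and $S=\eta AA^\top$. By (1) and Lemma 2, $L_t=UA+O(\omega\|L_c\|)$ for $c\le t\le c+2$. All views at clock $c$ equal $R_c$, and $\sum_pg_p=0$. Hence

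$$\tilde R_{p,c+1}-R_{c+1}=-\eta\big(A^\top g_p+O(\omega\|L_c\|)\big).$$

By (1) and criticality, the gradient in $R$ at $(L_{c+1},R_{c+1})$ is $O(\delta\|L_c\|)$. Adding the contribution of the views gives

$$\Delta R_{c+1}=\eta A^\top\sum_pU_p^\top\big((\mathbf 1_\Omega)_p\circ(U_pSg_p)\big)+O\big(\eta\|L_c\|(\delta+\omega\rho)\big).$$

Let $\Pi=\Pi^*+O(\delta)$ project onto the orthogonal complement of the row space of $R_{c+1}$. Then

$$L_{c+2}\,\Delta R_{c+1}\,\Pi=(X_{c+2}-X_{c+1})\Pi=O(\delta).$$

Multiplying by $U^\top$ yields $\|Q(S)\|\le C(\delta+\delta\rho+\omega\rho^2)$. On the other hand, $\operatorname{tr}S=(1+O(\delta))\rho$, so homogeneity and compactness give $\|Q(S)\|\ge\rho^2/C$. For small $\omega$, it follows that $\rho\le C\sqrt\delta$. This proves (6).

Averaging (6) and applying Jensen's inequality gives $\operatorname{avg}(e)\le C\sqrt{\operatorname{avg}(e^\circ)}+C\eta_\infty$. Theorem 1 completes the proof. $\square$

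## C Proof of Theorem 3

Write $L=\alpha(U+w)$ with $w\perp U$. Put $Y=\alpha R$ and $z=(w,Y-Y^*)$. The two factors have effective steps

$$\rho=\eta\alpha^2,\qquad\mu=\eta/\alpha^2.$$

Let $\beta^*=\|L^*\|^2-\|R^*\|^2$ and $\underline\alpha^2=\frac12\varphi\big(\psi^{-1}(\psi(\beta^*)-2)\big)$. Constants may now depend on $\beta^*$ and $\sigma$, but not on $c_0$ or on the small radius $r$ chosen below.

Start with $\|z_0\|\le r^2$ and $|\psi(\beta_0)-\psi(\beta^*)|\le1$. For large $c_0$, we prove by induction that

$$\|z_c\|\le r,\qquad\rho_c\le r^2,\qquad\alpha_c^2\ge\underline\alpha^2,\tag{7}$$

and that consecutive values of $\alpha$ differ by a factor $1+O(r^2)$. The bounds hold at $c=0$. Assume them through clock $c$.

**The product.** The views satisfy $\alpha\tilde R_p=Y+O(\rho)$. Hence

$$\Delta L/\alpha=-\mu\big(F+O(r^2)\big),\qquad\alpha\,\Delta R=-\rho\big(\nabla_Y\Phi+O(r^2)\big),$$

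where $F=(\mathbf 1_\Omega\circ(X-D))Y^\top$. The component of $F$ orthogonal to $U$ is $\nabla_w\Phi$, and $(U+w)^\top F=\langle\nabla_Y\Phi,Y\rangle$. Thus $F=O(r)$ and

$$\Delta\alpha/\alpha=-\mu\big(\langle\nabla_Y\Phi,Y^*\rangle+O(r^2)\big)=O(r^3).$$

Let $\mathcal H$ be the Hessian of $\Phi$ at the minimizer, and put $\rho'=\rho-\underline\alpha^4\mu\ge0$. Expanding the new values of $w$ and $Y$ gives

$$\Delta z=-\rho'\big(0,\ (\mathcal Hz)_Y+O(r^2)\big)-\mu\big(\mathcal M\mathcal Hz+O(r^2)\big),\tag{8}$$

where $\mathcal M=\operatorname{diag}(I,\ \underline\alpha^4I+Y^{*\top}Y^*)$ is fixed and positive definite.

The ratio $\rho'/\mu$ is unbounded, so we use a Lyapunov function that ignores small errors in the fast variable. Complete the square:

$$z^\top\mathcal Hz=q(w)+\|y\|^2,\qquad y=\mathcal H_{YY}^{-1/2}(\mathcal Hz)_Y,$$

where $q$ is a positive definite quadratic form. For $\theta=C_1r^2$, define

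$$V(z)=q(w)+(\|y\|-\theta)_+^2.$$

Its gradient is Lipschitz uniformly in $\theta$ and equals $2\mathcal Hz+O(\theta)$. Moreover, $V\le C\|z\|^2$ and $\|z\|^2\le C(V+r^4)$.

Apply the two terms of (8) in turn. The first fixes $w$ and maps $y$ to $(I-\rho'\mathcal H_{YY})y+O(\rho'r^2)$. For large $C_1$, this has norm at most $\max(\|y\|,\theta)$, so $V$ does not increase. The resulting point is $z^+=z+O(r^2)$. The second term therefore equals $-\mu(\mathcal M\mathcal Hz^++O(r^2))$, and it lowers $V$ by at least $\mu(\|z^+\|^2/C-Cr^4)$. Hence

$$V(z_{c+1})\le(1-\mu_c/C)V(z_c)+C\mu_cr^4.\tag{9}$$

Iterating from clock 0 gives $\|z_{c+1}\|\le Cr^2\le r$.

**The scale.** Under the induction hypothesis, (4) and (5) hold with $r$ in place of $\omega_c$. Also $\|\Delta L\|^2=O(\eta^2\alpha^2r^2)$ and $\alpha^2=(1+O(r))\varphi(\beta)$. By (2),

$$\psi(\beta_{c+1})-\psi(\beta_c)=\eta_c^2(h_c+O(r)).\tag{10}$$

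Let $\Lambda=\sum_{t\le c}\eta_t^2$. There is a constant $C_r$ with $|\sum_{t<n}(h_t-h)|\le rn+C_r$ for all $n$. For large $c_0$, summation by parts then gives

$$|\psi(\beta_{c+1})-\psi(\beta_0)-h\Lambda|\le Cr\Lambda+1.$$

Choose $r$ so that $Cr<h$ and $\gamma:=(h+Cr)\sigma^2<\frac12$. This is possible because $0<h<\kappa$. The lower bound on $\psi(\beta_{c+1})$ gives $\alpha_{c+1}^2\ge\underline\alpha^2$. Since $\psi(\beta)=\log\beta+O(1)$ as $\beta\to\infty$, the upper bound gives

$$\rho_{c+1}\le Cc_0^{-1/2}\Big(\frac{c+1+c_0}{c_0}\Big)^{\gamma-1/2}.$$

For large $c_0$ this is at most $r^2$, which closes the induction. It also shows that $\rho_c\to0$.

**Convergence.** We have $\mu_c=\eta_c^2/\rho_c\ge\eta_c^2$, so $\sum_c\mu_c=\infty$. Suppose that eventually $\|z_c\|\le r'$, where $0<r'\le r$. Eventually $\rho_c\le r'^2$ as well, so (9) applies with $r'$ in place of $r$. This gives $\limsup\|z_c\|\le Cr'^2<r'/2$. Repeating the argument shows that $z_c\to0$, and hence $e_c\to0$.

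Now (10) holds with $o(1)$ in place of $O(r)$, which gives $\|L_c\|^2=c^{h\sigma^2+o(1)}$. Finally, (4) gives

$$\|L_c(\tilde R_{p,c}-R_c)\|=\rho_c\big(\tau_{p,c}\|g_p\|+o(1)\big).$$

The left side is at most $2e_c$. If $h_c>0$, then $\tau_{p,c}g_p\ne0$ for some $p$. So for large such $c$,

$$e_c\ge\rho_c/C=c^{\,h\sigma^2-1/2+o(1)}.\qquad\square$$
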